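# A SHORT PROOF OF THE BICKEL–RITOV THEOREMS ON INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We give short proofs of the two theorems of Bickel and Ritov (1988) on estimating $\int (f^{(k)})^2$ over Hölder classes of order $s>k$ with a bounded, square integrable envelope. One inequality shows that their estimator is efficient when $s>2k+1/4$ and converges at the rate $n^{-4(s-k)/(4s+1)}$ otherwise. The information bound and the matching lower bound are proved at distributions that leave some room under the envelope. This condition is absent from the original statement, and an example shows that it cannot simply be omitted.

*AMS subject classification:* 62G05, 62G20.

*Key words and phrases:* quadratic functional, density derivatives, Efron–Stein inequality, information bound, minimax rate.

## 1. Introduction

Consider estimating $\theta_k(F)=\int\{f^{(k)}(x)\}^2dx$ from $n$ independent observations with distribution $F$ and density $f$. Bickel and Ritov (1988), henceforth BR, found the best rate when $f$ has Hölder smoothness $s>k$, and showed that efficient estimation is possible when $s>2k+1/4$. Their upper bound conditions on one subsample and treats three ranges of $s$ separately. Their lower bound conditions on cell counts and expands a likelihood ratio term by term.

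Later work includes the projection estimators of Laurent (1996, 1997) and the lower bounds of Birgé and Massart (1995). The simplest upper bound we know is that of Giné and Nickl (2008), for the estimator of Hall and Marron (1987). It combines the Hoeffding decomposition with a Fourier lemma on convolutions, and is written for $k=0$ and Sobolev classes. Those authors note that the method extends to $k>0$, but that their lemma has a much more technical proof for the BR classes. Cattaneo and Jansson (2020) treat further estimators for $k=0$, using the more technical lemma.

Here we treat the original estimator and classes, for every $k$, without Fourier analysis, U-statistic theory or a division into cases. We delete one observation from the estimator *minus its linear term*. The change is $2/n$ times the error of an ordinary kernel estimate of $f^{(2k)}$, so the variance calculation reduces to a textbook one. A single Taylor estimate then gives the bias, the variance, the boundedness of the derivatives of $f$ and the differentiability of $\theta_k$. For the lower bound we apply the pigeonhole principle under one fixed distribution and then the Cauchy–Schwarz inequality. The mixtures need not become indistinguishable, and we obtain an explicit bound.

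The tools are borrowed. The bias identity (3.5) is due to BR; see also Newey, Hsieh and Robins (2004) on the kernel $2h-h*h$. So is the use of randomly signed bumps that have several amplitudes and make the cross term in $\theta_k$ vanish. Kandasamy et al. (2015) use the Efron–Stein inequality to bound the variance of leave-one-out estimators of functionals. The calculation (3.9) is Ingster's (1987). Comparing many hypotheses with one reference measure is a standard device (Tsybakov, 2009; Guntuboyina, 2011).

## 2. Main results: the estimator and the bounds

Fix integers $k,m\ge0$ and $0\le\alpha\le1$ with $s=m+\alpha>k$, so that $m\ge k$. Let $g$ be bounded and square integrable. Let $\mathbf F=\mathbf F_{m,\alpha,g}$ consist of the distributions whose continuous, $m$ times differentiable densities satisfy

$$|f^{(m)}(x+\xi)-f^{(m)}(x)|\le g(x)|\xi|^\alpha,\qquad x\in\mathbb R,\quad 0<|\xi|<1 .$$

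Write $f^{[r]}=f^{(r)}$ for $r\le m$ and $f^{[r]}=0$ for $r>m$. Put

$$\psi_F=(-1)^kf^{[2k]},\qquad I_k(F)=\{4\operatorname{var}_F\psi_F(X)\}^{-1},$$

$$\gamma=\frac{4(s-k)}{4s+1},\qquad \sigma_n=n^{-2/(4s+1)} .$$

A *kernel of order* $q$ is an even function $H$, vanishing off $[-2,2]$, with $\int H=1$ and $\int x^iH(x)dx=0$ for $1\le i\le q$. We write $H_\sigma(x)=\sigma^{-1}H(x/\sigma)$ and $H_\sigma^{(r)}=(H_\sigma)^{(r)}$. Fix a kernel $h\in C^{2k}$ of order $m-k$ supported in $[-1,1]$. Every kernel allowed by BR qualifies.

Split $\{1,\dots,n\}$ into sets $S_1,S_2$ of sizes $n_1,n_2\ge2$, with $n_1/n$ bounded away from 0 and 1. With $\sigma=\sigma_n$, the BR estimator is

$$\begin{aligned}\hat\theta_k={}&\frac{2(-1)^k}{n_1n_2}\sum_{i\in S_1,\,j\in S_2}h_\sigma^{(2k)}(X_i-X_j)\\&-\sum_{a=1}^2\frac{n-n_a}{n\,n_a(n_a-1)}\sum_{i\ne j\in S_a}\int h_\sigma^{(k)}(x-X_i)\,h_\sigma^{(k)}(x-X_j)\,dx .\end{aligned}\tag{2.1}$$

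We have corrected two misprints. BR's (2.4) sums over $i<j$, although their derivation and proof require $i\ne j$, and their $I_k$ lacks the factor 4 implied by their (2.5).

The letter $C$ denotes constants depending only on $k,m,\alpha,g,h$ and the bounds on $n_1/n$. In Theorem 2(ii) they may also depend on $F_0$ and $J$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d. from $F_n\in\mathbf F$, and put*

$$R_n=\hat\theta_k-\theta_k(F_n)-\frac2n\sum_{i=1}^n\{\psi_{F_n}(X_i)-E\psi_{F_n}(X_i)\}.$$

*As soon as $\sigma_n\le1/2$,*

$$ER_n^2\le Cn^{-2\gamma}.\tag{2.2}$$

*In particular:*

(i) *If $s>2k+1/4$, then $E\psi_{F_n}(X_1)=\theta_k(F_n)$ and $\sqrt n\,R_n\to0$ in mean square. If also $\limsup I_k(F_n)<\infty$, then $\{nI_k(F_n)\}^{1/2}\{\hat\theta_k-\theta_k(F_n)\}$ converges in law to $N(0,1)$, and its second moment tends to 1.*

(ii) *If $k<s\le2k+1/4$, then $n^{2\gamma}E\{\hat\theta_k-\theta_k(F_n)\}^2$ is bounded.*

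We need two definitions for the lower bounds. A family $F_t\in\mathbf F$, defined for $t$ near 0, is a *path with score* $v\in L_2(F_0)$ if

$$\big\|\sqrt{f_t}-\sqrt{f_0}-\tfrac12tv\sqrt{f_0}\big\|_2=o(t).$$

The *information bound* of Koshevnik and Levit (1976) is the infimum over paths of $E_0v^2/\dot\theta^2$, where $\dot\theta$ is the derivative of $\theta_k(F_t)$ at 0. The ratio is taken to be $\infty$ when $\dot\theta=0$.

Next, let $g_0\le g$ be the smallest envelope for $F_0\in\mathbf F$, namely

$$g_0(x)=\sup_{0<|\xi|<1}|f_0^{(m)}(x+\xi)-f_0^{(m)}(x)|/|\xi|^\alpha .$$

We say that $F_0$ *has room* on a compact set $J\subset\{f_0>0\}$ if $g-g_0$ is bounded away from zero on $J+(-1,1)$. Every $F_0\in\mathbf F$ has room on all such sets once $g$ is replaced by $g+\varepsilon e^{-x^2}$, however small $\varepsilon>0$ is.

**Theorem 2.** (i) *Let $s>2k$, which includes the case $m=2k$, $\alpha>0$. If $F_0$ has room on every compact subset of $\{f_0>0\}$, then the information bound at $F_0$ is $I_k(F_0)$.*

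(ii) *Let $F_0$ have room on an interval $J$ of positive length. For all large $n$ there are finite sets $\mathbf F_n\subset\mathbf F\setminus\{F_0\}$, shrinking to $F_0$ in total variation, such that for every estimator $T_n$ and every $c>0$,*

$$\min_{F\in\mathbf F_n}P_F\{c\,n^\gamma|T_n-\theta_k(F)|<1\}\le C\,(c^{-1}+n^{-1})^{1/2}.\tag{2.3}$$

*Hence $\mathbf F^*=\{F_0\}\cup\bigcup_{n\ge n_0}\mathbf F_n$ is compact, has $F_0$ as its only accumulation point, and is as small as we please for large $n_0$. For all estimators $T_n$ and all $c_n\to\infty$,*

$$\lim_n\ \sup_{F\in\mathbf F^*}P_F\{c_nn^\gamma|T_n-\theta_k(F)|\ge1\}=1.\tag{2.4}$$

BR state Theorem 2 without the condition of room, and do not check that their perturbed densities remain in $\mathbf F$. Without some such condition both parts are false. To see this, take $k=m=0$, $0<\alpha\le1/4$, and $g=L1_{(-2,2)}$ with $L=(1+\alpha)/2$. Any density in the class is constant on $(1,\infty)$ and on $(-\infty,-1)$, and so vanishes there. It is therefore at most $L(1-|x|)_+^\alpha$. This function is itself a density in the class, so it is the only one, and $\theta_0$ is known without any data. The remark in Section 3 gives a weaker form of (ii) at points without room.

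## 3. Proofs

Both theorems use the following lemma, which is proved last.

**Lemma 1.** *Let $F\in\mathbf F$.*

(a) *If $H\in C^r$ is a kernel of order $m-r$ and $0<\sigma\le1/2$, then*

$$|H_\sigma^{(r)}*f(x)-f^{[r]}(x)|\le g(x)\,\sigma^{s-r}\int|y|^s|H^{(r)}(y)|\,dy .$$

(b) *For $0\le r\le m$, $\ \|f^{(r)}\|_2+\|f^{(r)}\|_\infty\le C$.*

Part (b) justifies integration by parts on the line. In particular, if $m\ge2k$ and $F,\tilde F\in\mathbf F$, then

$$\int f^{(k)}\tilde f^{(k)}=\int\psi_F\,\tilde f .\tag{3.1}$$

We also use the inequality of Efron and Stein (1981), in the form given by Boucheron, Lugosi and Massart (2013, Theorem 3.1). Let $Z$ be a square integrable function of independent $X_1,\dots,X_n$, and let $Z_i$ be any such function not involving $X_i$. Then

$$\operatorname{var}Z\le\sum_iE(Z-Z_i)^2.\tag{3.2}$$

*Proof of Theorem 1.* Write $F=F_n$ and $\sigma=\sigma_n$, so that $n^{-1}=\sigma^{2s+1/2}$ and $n^{-\gamma}=\sigma^{2(s-k)}$. Since $h$ is even, the integral in (2.1) equals $(-1)^k(h*h)_\sigma^{(2k)}(X_i-X_j)$. Thus

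$$\hat\theta_k=\frac{(-1)^k}{n^2}\sum_{i\ne j}(K_{ij})_\sigma^{(2k)}(X_i-X_j),\tag{3.3}$$

where $K_{ij}=\frac{n^2}{n_1n_2}h$ if $i$ and $j$ lie in different subsamples, and $K_{ij}=-\frac{n(n-n_a)}{n_a(n_a-1)}h*h$ if both lie in $S_a$. These coefficients are bounded. For $i\in S_a$,

$$K_i:=\frac1n\sum_{j\ne i}K_{ij}=\frac n{n_a}h-\frac{n-n_a}{n_a}h*h,\qquad\text{and so}\qquad\frac1n\sum_{i=1}^nK_i=2h-h*h.\tag{3.4}$$

Each $K_i$ is a kernel of order $m-k$, being an affine combination of two such kernels.

We begin with the bias. Put $u=f^{(k)}$. For a kernel $H\in C^{2k}$, integration by parts gives

$$(-1)^kEH_\sigma^{(2k)}(X_1-X_2)=(-1)^k\int f\,(H_\sigma*u)^{(k)}=\int u\,(H_\sigma*u).$$

Taking $H=2h-h*h$ and using Lemma 1(a) with $r=k$, we obtain

$$|E\hat\theta_k-\theta_k(F)|=\|h_\sigma*u-u\|_2^2\le C\|g\|_2^2\,\sigma^{2(s-k)}.\tag{3.5}$$

For the variance, let $Z=\hat\theta_k-\frac2n\sum_i\psi_F(X_i)$, and obtain $Z_i$ by deleting the terms that contain $X_i$. By (3.3),

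$$Z-Z_i=\frac{2(-1)^k}n\{D_i(X_i)-f^{[2k]}(X_i)\},\qquad D_i(x)=\frac1n\sum_{j\ne i}(K_{ij})_\sigma^{(2k)}(x-X_j).$$

The kernel estimate $D_i$ is independent of $X_i$. Its mean is $(K_i)_\sigma^{(2k)}*f$, which is uniformly within $C\sigma^{s-2k}$ of $f^{[2k]}$ by Lemma 1(a) with $r=2k$. Its variance at any point is at most

$$n^{-2}\|f\|_\infty\sum_{j\ne i}\|(K_{ij})_\sigma^{(2k)}\|_2^2\le Cn^{-1}\sigma^{-4k-1}.$$

Hence (3.2) gives

$$\operatorname{var}Z\le\frac Cn\Big(\sigma^{2s-4k}+\frac1{n\sigma^{4k+1}}\Big)=C\sigma^{4(s-k)}(\sigma^{1/2}+1).\tag{3.6}$$

Since $ER_n^2=\operatorname{var}Z+\{E\hat\theta_k-\theta_k(F)\}^2$, this proves (2.2).

The linear term in the definition of $R_n$ is an average of centred i.i.d. variables, uniformly bounded by Lemma 1(b). Its variance is $\{nI_k(F_n)\}^{-1}\le C/n$. Now $\gamma\le1/2$ exactly when $s\le2k+1/4$, and (ii) follows. If $\gamma>1/2$, then $nER_n^2\to0$, and (i) follows from (3.1) and Lindeberg's theorem. □

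*Proof of Theorem 2.* Suppose that $F_0$ has room on $J$, and let $\phi$ be smooth and supported in $J$, with $\int\phi=0$. Then $f_0+\phi$ is a density in $\mathbf F$ whenever $\|\phi\|_\infty$ and the $\alpha$-Hölder constant of $\phi^{(m)}$ are small enough. Indeed, $f_0$ is bounded below on $J$, and for $|\xi|<1$ the increment $\phi^{(m)}(x+\xi)-\phi^{(m)}(x)$ vanishes unless $x\in J+(-1,1)$.

(i) Take a path with score $v$, and write $\psi_t=\psi_{F_t}$. By Cauchy–Schwarz, $(f_t-f_0)/t\to vf_0$ in $L_1$, so $E_0v=0$. For every $\sigma\le1/2$, Lemma 1(a) gives

$$\|\psi_t-\psi_0\|_\infty\le C\sigma^{s-2k}+\|h_\sigma^{(2k)}\|_\infty\|f_t-f_0\|_1 .$$

Hence $\psi_t\to\psi_0$ uniformly. By (3.1),

$$\frac{\theta_k(F_t)-\theta_k(F_0)}t=\int(\psi_t+\psi_0)\frac{f_t-f_0}t\ \longrightarrow\ 2\operatorname{cov}_0(\psi_0,v).$$

So $\dot\theta^2/E_0v^2\le4\operatorname{var}_0\psi_0$, and this is the supremum provided the scores are dense among the centred elements of $L_2(F_0)$.

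To check density, take any smooth $\phi$ with compact support in $\{f_0>0\}$ and $\int\phi=0$. Then $f_0+t\phi$ is a path with score $\phi/f_0$. A function $w$ orthogonal to all these scores satisfies $\int w\phi=0$ for every such $\phi$. It is therefore constant almost everywhere on $\{f_0>0\}$, as required.

(ii) Let $J=[x_0,x_0+\ell]$, $\sigma=\sigma_n$ and $N=\lfloor\ell/\sigma\rfloor$, with $n$ so large that $N\ge1$. Fix a three-dimensional space $V$ of smooth functions supported in $(0,1)$. For $0\le i<N$ put

$$\phi_i(x)=\varepsilon\sigma^sv_i\Big(\frac{x-x_0}\sigma-i\Big),$$

where $v_i\in V$ is chosen so that

$$\int\phi_i=0,\qquad\int\phi_i^{(k)}f_0^{(k)}=0,\qquad\|v_i^{(k)}\|_2=1.\tag{3.7}$$

This is possible because two linear equations on $V$ have a nonzero solution. All norms on $V$ are equivalent, so the derivatives of the $v_i$ up to order $m+1$ are uniformly bounded.

Let $\mathbf F_n$ consist of the distributions $F_{j,\Delta}$ with densities

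$$f_{j,\Delta}=f_0+\sqrt{j/n}\,\sum_i\Delta_i\phi_i,\qquad 1\le j\le n,\quad\Delta\in\{-1,1\}^N.$$

The $\phi_i$ have disjoint supports. Hence $\phi=f_{j,\Delta}-f_0$ satisfies $\|\phi\|_\infty\le C\varepsilon\sigma^s$ and

$$|\phi^{(m)}(x+\xi)-\phi^{(m)}(x)|\le C\varepsilon\sigma^\alpha\min(1,|\xi|/\sigma)\le C\varepsilon|\xi|^\alpha .$$

Fix $\varepsilon>0$, independent of $n$, so small that $\mathbf F_n\subset\mathbf F$. These sets shrink to $F_0$. By (3.7),

$$\theta_k(F_{j,\Delta})=\theta_k(F_0)+j\delta/n,\qquad\delta=N\varepsilon^2\sigma^{2(s-k)+1}\ge n^{-\gamma}/C.\tag{3.8}$$

Let $P_0$ be the law of the sample under $F_0$. Let $L_j$ be the likelihood ratio of the sample under $F_{j,\Delta}$ with respect to $P_0$, averaged over $\Delta$. Put $a_i=\int\phi_i^2/f_0\le C\sigma^{2s+1}$. With $\Delta,\Delta'$ independent and uniform,

$$\begin{aligned}E_0L_j^2&=E\Big(\int\frac{f_{j,\Delta}f_{j,\Delta'}}{f_0}\Big)^n=E\Big(1+\frac jn\sum_i\Delta_i\Delta_i'a_i\Big)^n\\&\le\prod_i\cosh(ja_i)\le\exp\Big(\frac{n^2}2\sum_ia_i^2\Big)\le C.\end{aligned}\tag{3.9}$$

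Here we used $0\le1+x\le e^x$, and $n^2N\sigma^{4s+2}\le\ell$ in the last step.

Finally, let $\eta=n^{-\gamma}/c$ and

$$A_j=\{|T_n-\theta_k(F_0)-j\delta/n|<\eta\},\qquad 1\le j\le n .$$

At most $2\eta n/\delta+1$ of these events can occur together. So for some $j$,

$$P_0(A_j)\le2\eta/\delta+1/n\le C(c^{-1}+n^{-1}).$$

For this $j$, Cauchy–Schwarz and (3.9) give

$$\min_\Delta P_{F_{j,\Delta}}(A_j)\le E_0(L_j1_{A_j})\le C(c^{-1}+n^{-1})^{1/2}.$$

By (3.8), this is (2.3). The assertions about $\mathbf F^*$ follow because the $\mathbf F_n$ are finite and shrink to $F_0$. □

*Remark.* Suppose only that some $F_1\in\mathbf F$ has room on an interval. Then (2.4) holds for a compact set accumulating only at an *arbitrary* $F_0\in\mathbf F$, provided that this set may depend on $(c_n)$. Indeed, $G_q=(1-1/q)F_0+F_1/q$ has room on the same interval. So there are $\nu_1<\nu_2<\cdots$ such that, for $n\ge\nu_q$, the set $\mathbf F_{q,n}$ constructed at $G_q$ lies within $1/q$ of $G_q$, and the corresponding bound (2.3) with $c=c_n$ is at most $1/q$. Take $F_0$ together with the sets $\mathbf F_{q,n}$ for $\nu_q\le n<\nu_{q+1}$, $q\ge1$.

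*Proof of Lemma 1.* (a) Let $p$ be the Taylor polynomial of $f$ at $x$ of degree $m$. Taylor's theorem and the Hölder condition give

$$|f(x-y)-p(x-y)|\le g(x)|y|^s,\qquad|y|<1.$$

Since $H_\sigma$ reproduces polynomials of degree at most $m-r$,

$$H_\sigma^{(r)}*p(x)=H_\sigma*p^{(r)}(x)=p^{(r)}(x)=f^{[r]}(x).$$

This also holds when $r>m$, where every term is zero. The quantity to be bounded is therefore $|H_\sigma^{(r)}*(f-p)(x)|\le g(x)\int|y|^s|H_\sigma^{(r)}(y)|dy$, and rescaling gives (a).

(b) Apply (a) with $\sigma=1/2$ and a fixed smooth kernel $H$ of order $m$, such as an even bump function times a suitable even polynomial. This gives $|f^{(r)}|\le|H_\sigma^{(r)}*f|+Cg$. Since $f$ is a probability density, $\|H_\sigma^{(r)}*f\|_q\le\|H_\sigma^{(r)}\|_q$ for $q=2,\infty$, and (b) follows. □
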